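# Order of the convergence radius of the modified Newton-DSS method for ill-conditioned complex symmetric Jacobian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local convergence theorem for the modified Newton-DSS method assumes a Lipschitz condition at the root and a DSS iteration matrix of Euclidean norm at most $\theta<1$ there. It provides a ball of normalized radius $O(\kappa^{-2})$, where $\kappa$ measures the condition of the Jacobian, and requires the number $u$ of inner steps to satisfy $2\kappa\theta^u<1$. In this paper, with the DSS parameter and $\theta\in(0,1)$ fixed, we determine how far that theorem can be improved under the same assumptions. For every fixed $u\ge1$, the worst-case radius has the exact order $\kappa^{-1/2}\exp\sqrt{2u\ln(1/\theta)\ln\kappa}$ as $\kappa\to\infty$. For general $u$, we find it up to a factor $O(u)$. In particular, the threshold for a radius independent of $\kappa$ is asymptotically $u=\frac12\ln\kappa/\ln(1/\theta)$. The limitation comes from two quadratic equations on which the method reaches a singular inner system, although the iteration matrix at the root is $-\theta I$.

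**Keywords** Complex nonlinear system · Double-step scale splitting · Modified Newton method · Convergence radius · Worst-case analysis

## 1 Introduction

Let $F:\mathbb D\subset\mathbb C^n\to\mathbb C^n$ be continuously differentiable, and let $x_*$ solve

$$F(x)=0. \tag{1.1}$$

We are concerned with systems whose Jacobian matrix has the form

$$F'(x)=W(x)+iT(x), \tag{1.2}$$

where $W(x)$ and $T(x)$ are real, symmetric and positive definite. Let $\beta$ bound $\|W(x_*)\|$ and $\|T(x_*)\|$, let $\gamma$ bound $\|F'(x_*)^{-1}\|$, and let $L$ be a Lipschitz constant of the Jacobian. We put $\kappa=\beta\gamma$. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

For Newton's method, the best possible convergence radius is of order $1/(\gamma L)$, whatever the value of $\kappa$ [1]. Local convergence persists when the Newton equation is solved by a fixed number of steps of a convergent splitting [2, 3], or up to a fixed relative residual below one [4]. Explicit radii for inexact Newton methods were obtained by Ypma [5], Morini [6], and Ferreira and Gonçalves [7]. These results need a relative error below one in every step, which is ensured, for example, when the relative residual is smaller than the reciprocal of the condition number.

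Bai and Guo [8] used the Hermitian and skew-Hermitian splitting as the inner solver, and Wu and Chen [9] combined it with the two-step modified Newton method. For matrices of the form (1.2), Zheng et al. [10] proposed the double-step scale splitting (DSS) iteration, which Salkuyeh [11] also studied under the name TSCSP. Xie, Lin and Wu [12] then introduced the modified Newton-DSS method. More recently, Yu and Wu [13] analyzed a related double-step method under Hölder conditions.

The closest earlier result is Theorem 3.1 of [12]. It assumes that the DSS iteration matrix at $x_*$ has norm $\theta<1$, and that the number $u$ of inner steps satisfies $2\kappa((1+\tau)\theta)^u<1$ for some $0<\tau<(1-\theta)/\theta$. The equation defining the number $r_1$ in that theorem shows that its radius $r$ obeys

$$\gamma Lr\le \frac{\tau\theta}{8\kappa^2}. \tag{1.3}$$

We know of no result showing that any dependence on $\kappa$ is necessary here. Since the inner iteration is a Euclidean contraction at the root, one might expect that none is.

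We show that a dependence on $\kappa$ is necessary, and we identify it. With the DSS parameter and $\theta$ fixed, the best value of $\gamma Lr$ under these assumptions is given, up to a factor $O(u)$, by an explicit function of $\kappa$ and $\theta^u$. For fixed $u$ and $\kappa\to\infty$, its exact order is

$$\kappa^{-1/2}\exp\sqrt{2u\ln(1/\theta)\ln\kappa}.$$

In the range of $u$ covered by [12], the factor $\kappa^{-2}$ in (1.3) can be removed altogether. Any fixed fraction greater than one half of $\ln\kappa/\ln(1/\theta)$ inner steps suffices for this, and no fraction below one half does.

The obstruction comes from a symmetry of DSS. Reciprocal eigenvalues of $W^{-1}T$ produce the same eigenvalue of the iteration matrix. That matrix can therefore be a multiple of the identity at the root while $W^{-1}T$ is far from normal. The nonlinearity breaks the symmetry and exposes the non-normality. Small basins caused by non-normality and quadratic feedback are familiar in hydrodynamic stability [14]. There the linearization itself has transient growth, whereas in our example it has none.

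Section 2 recalls the method. Section 3 proves the improved local convergence theorem, and Section 4 constructs the systems that limit it. Section 5 combines the two bounds, and Section 6 concludes the paper.

## 2 The modified Newton-DSS method

Fix $\alpha>0$. For the system $(W+iT)d=b$, one DSS step [10, 11] is

$$\begin{cases}(\alpha W+T)d_{j+\frac12}=i(W-\alpha T)d_j+(\alpha-i)b,\\ (\alpha T+W)d_{j+1}=i(\alpha W-T)d_{j+\frac12}+(1-i\alpha)b.\end{cases}\tag{2.1}$$

Equivalently, $d_{j+1}=Md_j+Nb$, where

$$\begin{aligned}M&=(\alpha T+W)^{-1}(\alpha W-T)(\alpha W+T)^{-1}(\alpha T-W),\\ N&=2\alpha(\alpha T+W)^{-1}(W-iT)(\alpha W+T)^{-1},\end{aligned}$$

and $I-M=N(W+iT)$. We write $M(x)$ and $N(x)$ when $W=W(x)$ and $T=T(x)$. Given positive integers $l_k$ and $m_k$, the modified Newton-DSS method is

$$\begin{cases}y_k=x_k-\sum_{j=0}^{l_k-1}M(x_k)^jN(x_k)F(x_k),\\ x_{k+1}=y_k-\sum_{j=0}^{m_k-1}M(x_k)^jN(x_k)F(y_k).\end{cases}\tag{2.2}$$

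As in the local analysis of [12], the inner counts are prescribed. We always assume that $l_k,m_k\ge u$ for every $k$.

Each line of (2.2) sends a point $z$ to a point $z^+$, using $l$ inner steps and the Jacobian at a point $x$. Since $I-M(x)=N(x)F'(x)$,

$$z^+=M(x)^lz+\sum_{j=0}^{l-1}M(x)^jN(x)\,[F'(x)z-F(z)].\tag{2.3}$$

Finally, define

$$\nu=\frac{\alpha-1}{\alpha+1},\qquad Z=(W+T)^{-1}(W-T),\qquad \varphi(s)=\frac{\nu^2-s^2}{1-\nu^2s^2}.$$

Left multiplication by $\frac2{\alpha+1}(W+T)^{-1}$ turns the four matrices in the formula for $M$ into

$$I-\nu Z,\qquad \nu I+Z,\qquad I+\nu Z,\qquad \nu I-Z,\tag{2.4}$$

respectively. Hence $M=\varphi(Z)$. The evenness of $\varphi$ is the symmetry mentioned in the introduction.

## 3 Improved local convergence theorem for the modified Newton-DSS method

Fix $\theta\in(0,1)$. A subscript $*$ on a matrix denotes its value at $x_*$. We use the hypotheses of [12] in the following form.

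**Assumption 3.1** *We have $F(x_*)=0$. With $L=L_w+L_t>0$, the mapping $F$ is continuously differentiable on the ball $\|x-x_*\|<1/(\gamma L)$, the matrices $W(x)$ and $T(x)$ are symmetric positive definite there, and the following conditions hold.*

*(THE BOUNDED CONDITION)* $\max\{\|W_*\|,\|T_*\|\}\le\beta$ *and* $\|F'(x_*)^{-1}\|\le\gamma$.

*(THE LIPSCHITZ CONDITION)* $\|W(x)-W_*\|\le L_w\|x-x_*\|$ *and* $\|T(x)-T_*\|\le L_t\|x-x_*\|$.

*(THE CONTRACTION CONDITION)* $\|M_*\|\le\theta$.

A smaller domain can be accommodated by increasing $L$. The use of a norm adapted to the root goes back at least to [2, 4]. We shall follow the error simultaneously in the Euclidean norm and in the norm

$$\|z\|_*=\max\{\|z\|,\|Z_*z\|\}.$$

The induced matrix norm is also denoted by $\|\cdot\|_*$. Put $H=W_*+T_*$.

**Lemma 3.1** *Under* Assumption 3.1,

$$\|Z_*\|\le2\sqrt\kappa,\qquad \|Z_*^2\|\le1,\qquad \|Z_*\|_*\le1,\qquad \|M_*\|_*\le\theta.$$

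*Moreover, $\|F'(x_*)^{-1}\|\le\sqrt2\|H^{-1}\|$, and $\|H^{-1}v\|_*\le\sqrt2\gamma\|v\|$ for all $v$.*

*Proof* The real symmetric matrix $S=H^{-1/2}(W_*-T_*)H^{-1/2}$ has its spectrum in $(-1,1)$, and

$$\tfrac{1+i}{2}F'(x_*)^{-1}=H^{-1/2}(I-iS)^{-1}H^{-1/2}.$$

This gives the bound on $\|F'(x_*)^{-1}\|$. The real part of the right-hand side is $H^{-1/2}(I+S^2)^{-1}H^{-1/2}\succeq\frac12H^{-1}$, so $\|H^{-1}\|\le\sqrt2\gamma$. The bounds on $\|Z_*\|$ and $\|H^{-1}v\|_*$ now follow from

$$\|H\|\le2\beta,\qquad Z_*=H^{-1/2}SH^{1/2},\qquad Z_*H^{-1}=H^{-1/2}SH^{-1/2}.$$

The identity $M_*=\varphi(Z_*)$ yields $Z_*^2(I-\nu^2M_*)=\nu^2I-M_*$. For every $v$,

$$\|v-\nu^2M_*v\|^2-\|\nu^2v-M_*v\|^2=(1-\nu^4)(\|v\|^2-\|M_*v\|^2)\ge0.$$

Since $I-\nu^2M_*$ is invertible, $\|Z_*^2\|\le1$, and hence $\|Z_*\|_*\le1$. Finally, $M_*$ commutes with $Z_*$, so $\|M_*\|_*\le\theta$. □

**Lemma 3.2** *Let* Assumption 3.1 *hold, and put $\mu=1-|\nu|$ and $C_\alpha=300\mu^{-3}$. If $t=\gamma L\|x-x_*\|\le\mu/6$, then*

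$$\|M(x)-M_*\|_*\le C_\alpha t,\qquad \|N(x)v\|_*\le C_\alpha\gamma\|v\|\quad\text{for all }v.$$

*Proof* Multiply the four matrices defining $M(x)$ on the left by $\frac2{\alpha+1}H^{-1}$, and call the results $P_1,\dots,P_4$. Then $M(x)=P_1^{-1}P_2P_3^{-1}P_4$.

By Lemma 3.1, each $P_j$ differs in $\|\cdot\|_*$ by at most $3t$ from its value at $x_*$, which is given by (2.4). Thus $P_2$ and $P_4$ have norm at most $3$. By the Neumann series, $P_1^{-1}$ and $P_3^{-1}$ have norm at most $2/\mu$ and differ from their values at $x_*$ by at most $6t/\mu^2$. Changing one factor at a time gives

$$\|M(x)-M_*\|_*\le216t\mu^{-3}+72t\mu^{-2}\le C_\alpha t.$$

For the second estimate, write

$$N(x)=\frac{8\alpha}{(\alpha+1)^2}\,P_1^{-1}\,[H^{-1}(W(x)-iT(x))]\,P_3^{-1}H^{-1}.$$

The scalar is at most $2$, and the bracket has norm at most $\sqrt2(1+t)\le2$. Therefore $\|N(x)v\|_*\le16\sqrt2\mu^{-2}\gamma\|v\|$. □

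We now introduce the function that governs the radius. For $K\ge1$ and $0<q<1$, let

$$\Lambda(K,q)=\min\Big\{1,\ (Kq)^{-1/2},\ \min_{j\ge2}\big(K^{2j-1}q^{2j^2-3}\big)^{-1/(2j+1)}\Big\}.\tag{3.1}$$

The inner minimum, over integers $j$, is attained because its terms tend to infinity. With $\Lambda=\Lambda(K,q)$, define majorizing sequences by

$$g_k=\max\{1,K\Lambda q^{2k+1}\},\qquad t_0=\Lambda,\qquad s_k=g_kt_k,\qquad t_{k+1}=s_k\max\{q,s_k\}.\tag{3.2}$$

**Lemma 3.3** *We have $\Lambda\ge\min\{1,1/(Kq)\}$ and $t_k\le s_k\le1$ for all $k$. If $Kq>1$, there is an index $k_*\ge0$ such that $g_k=K\Lambda q^{2k+1}$ for $k\le k_*$ and $t_{k_*+1}=1$.*

*Proof* For $r>0$, put

$$G_k=Krq^{2k+1},\qquad \hat s_k=rq^kG_0\cdots G_k,\qquad c_0=\hat s_0,\qquad c_k=G_k\hat s_{k-1}^2\quad(k\ge1).$$

Then $c_0=Kqr^2$ and $c_k=K^{2k+1}r^{2k+3}q^{2(k+1)^2-3}$ for $k\ge1$. Thus $\Lambda$ is the largest $r\le1$ for which all $c_k\le1$. Furthermore,

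$$c_1=G_1c_0^2,\qquad c_{k+1}=G_{k+1}^2c_k\quad(k\ge1).\tag{3.3}$$

If $r\le1$ and $G_0\le1$, then all $c_k\le1$. This proves the first assertion. In particular, if $Kq\le1$, then $\Lambda=1$ and $g_k=t_k=s_k=1$ for all $k$.

Now let $Kq>1$ and $r=\Lambda$. Then $G_0\ge1$, and some $c_k$ equals $1$ because $\Lambda<1$. Let $k_*$ be the last index with $G_{k_*}\ge1$.

If $k_*=0$, then (3.3) gives $c_k<1$ for $k\ge1$, so $s_0=c_0=1$.

If $k_*\ge1$, then $c_0^2\le c_1\le\dots\le c_{k_*}$, and the sequence decreases afterwards. Hence $c_{k_*}=1$. For $k\le k_*-2$,

$$\hat s_k^2=\frac{c_{k+1}}{G_{k+1}}\le \frac{q^2}{G_{k+2}}\le q^2.$$

By induction, $s_k=\hat s_k$ for $k\le k_*-1$. It follows that $s_{k_*-1}=G_{k_*}^{-1/2}\in(q,1]$, and so $s_{k_*}=G_{k_*}s_{k_*-1}^2=1$.

In both cases $g_k=t_k=s_k=1$ for $k>k_*$. □

**Theorem 3.1** *Let* Assumption 3.1 *hold, and let $K\ge\max\{1,\|Z_*\|/2\}$. Let $u\ge1$, $\vartheta\in(\theta,1)$ and $q=\max\{\theta^u,\vartheta^u/2\}$. If*

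$$\gamma L\|x_0-x_*\|\le\frac{(1-\vartheta)\min\{\vartheta-\theta,1-\vartheta\}}{36\,C_\alpha}\,\Lambda(K,q),$$

*then for all $l_k,m_k\ge u$ the iteration* (2.2) *is well defined and converges to $x_*$. Moreover, $\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\theta^{2u}$.*

*Proof* Put

$$\delta=\frac{\min\{\vartheta-\theta,1-\vartheta\}}{2C_\alpha},\qquad \varepsilon=\frac{1-\vartheta}{9},$$

so that $q+9\varepsilon\le1$. Replacing $F(x)$ by $s^{-1}F(x_*+sx)$ with $s>0$ translates and rescales the iterates, preserves the Jacobian at the root, and multiplies $L$ by $s$. We may therefore assume that $x_*=0$ and $\gamma L=\delta$. The hypothesis becomes $\|x_0\|\le\varepsilon\Lambda/2$.

Let $\|x\|,\|z\|\le1$ and $l\ge u$. Lemma 3.2 gives $\|M(x)-M_*\|_*\le\frac12(\vartheta-\theta)\|x\|$. Thus $\|M(x)\|_*\le\vartheta$, and by convexity,

$$\|M(x)^l-M_*^l\|_*\le\big(\theta+\tfrac12(\vartheta-\theta)\|x\|\big)^l-\theta^l\le\tfrac12\vartheta^l\|x\|\le q\|x\|.$$

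The Lipschitz condition gives $\|F'(x)z-F(z)\|\le L(\|x\|+\|z\|)\|z\|$. Since $C_\alpha\gamma L\le1-\vartheta$, identity (2.3) and Lemma 3.2 yield

$$\|z^+-M_*^lz\|_*\le q\|x\|\|z\|_*+(\|x\|+\|z\|)\|z\|.\tag{3.4}$$

Consequently,

$$\|z^+\|\le q\|z\|+q\|x\|\|z\|_*+(\|x\|+\|z\|)\|z\|,\tag{3.5}$$

$$\|z^+\|_*\le q(1+\|x\|)\|z\|_*+(\|x\|+\|z\|)\|z\|.\tag{3.6}$$

We prove by induction that

$$\|x_k\|\le\varepsilon t_k,\qquad q\|x_k\|_*\le\varepsilon(g_k+s_k).\tag{3.7}$$

For $k=0$, this follows from $\|x_0\|_*\le2K\|x_0\|$. Suppose that (3.7) holds for some $k$. By Lemma 3.3, $t_k\le s_k\le1\le g_k$, so $q\|x_k\|_*\le2\varepsilon g_k$. Applying (3.5) and (3.6) with $z=x=x_k$, we obtain

$$\begin{aligned}\|y_k\|&\le(q+2\varepsilon g_k+2\varepsilon)\varepsilon t_k\le(q+4\varepsilon)\varepsilon s_k\le\varepsilon s_k,\\ \|y_k\|_*&\le(1+\varepsilon t_k)\,q\|x_k\|_*+2\varepsilon^2t_k^2\le3\varepsilon g_k.\end{aligned}$$

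Next take $x=x_k$ and $z=y_k$. Inequality (3.5) gives

$$\|x_{k+1}\|\le\varepsilon\big[(q+7\varepsilon)qs_k+2\varepsilon s_k^2\big]\le(q+9\varepsilon)\varepsilon t_{k+1}\le\varepsilon t_{k+1}.$$

We also have $q^2g_k\le g_{k+1}$ and

$$(1+\varepsilon t_k)^2(g_k+s_k)=g_k(1+\varepsilon t_k)^2(1+t_k)\le g_k+(1+5\varepsilon)s_k.$$

Hence (3.6) gives

$$\begin{aligned}q\|x_{k+1}\|_*&\le\varepsilon\big[q^2(1+\varepsilon t_k)^2(g_k+s_k)+4\varepsilon s_k^2\big]\\ &\le\varepsilon\big[g_{k+1}+(q+9\varepsilon)t_{k+1}\big]\le\varepsilon(g_{k+1}+s_{k+1}).\end{aligned}$$

This completes the induction.

All $x_k$ and $y_k$ thus have Euclidean norm at most $\varepsilon$, so the iteration is well defined. By (3.6), each half-step multiplies the norm $\|\cdot\|_*$ by at most $q+3\varepsilon<1$. The iterates therefore tend to zero, and (3.4) improves this factor to $\theta^u+o(1)$. □

By Lemma 3.1, the choice $K=\sqrt\kappa$ is allowed whenever $\kappa\ge1$. If $W_*$ and $T_*$ commute, then $\|Z_*\|<1$, and we may take $K=1$ and $\Lambda=1$.

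## 4 Breakdown theorem for the modified Newton-DSS method

In this section, all constants, including those implied by $O(\cdot)$, depend only on $\alpha$ and $\theta$. Put

$$\zeta=\Big(\frac{\nu^2+\theta}{1+\nu^2\theta}\Big)^{1/2}\in(0,1),$$

so that $\varphi(\pm\zeta)=-\theta$. For $K\ge1$, consider

$$\Phi(p,w)=(1+i)\begin{pmatrix}p\\w\end{pmatrix}+(1-i)\begin{pmatrix}\zeta w+p^2/2\\ \zeta p\end{pmatrix},\qquad F_K(x)=P\Phi(Px),\qquad P=\begin{pmatrix}1&0\\0&K\end{pmatrix}.\tag{4.1}$$

With $p=a+ib$, the real and imaginary parts of $\Phi'$ are

$$W=\begin{pmatrix}1+b+a&\zeta\\ \zeta&1\end{pmatrix},\qquad T=\begin{pmatrix}1+b-a&-\zeta\\-\zeta&1\end{pmatrix}.\tag{4.2}$$

Those of $F_K'$ are $PWP$ and $PTP$. All four are positive definite when $\sqrt2|p|<1-\zeta^2$. At the origin, $Z^2=\zeta^2I$ for both mappings, and hence $M=-\theta I$. Also, $\|F_K'(0)^{-1}\|\le\|\Phi'(0)^{-1}\|\le1$. Therefore $F_K$ satisfies Assumption 3.1 with

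$$x_*=0,\qquad \beta=2K^2,\qquad \gamma=(1-\zeta^2)^{-1},\qquad L_w=L_t=\sqrt2.\tag{4.3}$$

If $x_k$ are the iterates for $F_K$, then $Px_k$ are the iterates for $\Phi$, so it suffices to study $\Phi$. By (4.2), the smaller of the determinants of $\alpha W+T$ and $\alpha T+W$ is $(\alpha+1)^2D(p)$, where

$$D(p)=1+b-|\nu a|-\nu^2\zeta^2.$$

An outer step is defined and continuous on the set $D(p)>0$. When $D(p)=0$, one of the systems in (2.1) is singular.

Let $\Sigma=\{p\ne0:|\arg p+\pi/4|\le\pi/6\}$. This is a convex cone on which $\operatorname{Re}p\ge|p|/4$ and $\operatorname{Im}p\le-|p|/4$.

**Lemma 4.1** *There are constants $\varepsilon_0\in(0,1)$ and $C_1\ge1$ such that $D(p)>0$ for $|p|\le\varepsilon_0$ and the following holds. Let $u\ge1$ and $q=\theta^u$, and suppose that*

$$p\in\Sigma,\qquad u|p|\le\varepsilon_0,\qquad q|w|\ge1/\varepsilon_0,\qquad |\arg w+\pi/3|\le\pi/48.$$

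*Let $(p^+,w^+)$ be the result of one outer step for $\Phi$ from $(p,w)$, with both inner counts equal to $u$. Then, with $Y=uq|p||w|$,*

$$p^+\in\Sigma,\qquad |p^+|\ge C_1^{-1}Y\max\{q,Y\},\qquad |w^+-q^2w|\le C_1|p^+|.$$

*Proof* We take $\varepsilon_0$ sufficiently small. The implied constants below do not depend on it. The assertion about $D$ follows from $D(0)>0$.

With $h=1+b$, formula (4.2) gives

$$Z=\begin{pmatrix}a/h&\zeta/h\\ \zeta&0\end{pmatrix}.$$

Its eigenvalues are real numbers $\lambda_1$ and $-\lambda_2$, where $\lambda_1-\lambda_2=a/h$ and $\lambda_1,\lambda_2=\zeta+O(|p|)$. Let $l\in\{u,2u\}$ and $f(s)=\varphi(s)^l$. Since $f$ is even,

$$M^l=f(\lambda_1)I+\frac{f(\lambda_1)-f(\lambda_2)}{\lambda_1+\lambda_2}(Z-\lambda_1I).$$

Put $\omega=\varphi'(\zeta)/(2\varphi(\zeta))$. This is positive because $\varphi(\zeta)$ and $\varphi'(\zeta)$ are both negative. For $s$ between $\lambda_1$ and $\lambda_2$,

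$$f(s)=(-\theta)^l(1+O(u|p|)),\qquad f'(s)=2\omega l(-\theta)^l(1+O(u|p|)).$$

The mean value theorem now yields

$$M^l=(-\theta)^l\big(I+O(u|p|)\big),\qquad (M^l)_{12}=\omega l(-\theta)^la\,(1+O(\varepsilon_0)).\tag{4.4}$$

Write $\xi=(p,w)^T$, $e_1=(1,0)^T$ and $v=(1-i)(I-M^u)\Phi'(\xi)^{-1}e_1$. The first entry of $(1-i)\Phi'(0)^{-1}e_1$ is $-i/(1+\zeta^2)$, and $\Phi'(\xi)=\Phi'(0)+O(|p|)$. Hence $v=O(1)$ and

$$v_1=-2id\,(1+O(\varepsilon_0)),\qquad d=\frac{1-(-\theta)^u}{2(1+\zeta^2)}\in\Big[\frac{1-\theta}4,1\Big].$$

For every $z$, we have $\Phi'(\xi)z-\Phi(z)=(1-i)(pz_1-z_1^2/2)e_1$. By (2.3), the intermediate point $y$ and the new point $\xi^+$ are

$$y=M^u\xi+\tfrac12p^2v,\qquad \xi^+=M^{2u}\xi+\tfrac12p^2M^uv+\big(p\tilde p-\tfrac12\tilde p^2\big)v,\tag{4.5}$$

where $\tilde p$ is the first entry of $y$.

The hypotheses give $|p|\le\varepsilon_0Y$ and $|p|/4\le a\le|p|$. From (4.4) and (4.5),

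$$\tilde p=(M^u)_{12}w+O(|p|)=\omega u(-\theta)^uaw\,(1+O(\varepsilon_0)).$$

In particular, $|\tilde p|$ is comparable to $Y$, and $p=O(\varepsilon_0|\tilde p|)$. The terms $(M^{2u})_{11}p$ and $\frac12p^2M^uv$ in (4.5) are $O(q|p|)=O(\varepsilon_0qY)$. It follows that

$$p^+=2\omega uq^2aw\,(1+O(\varepsilon_0))+id\,(\omega uqaw)^2(1+O(\varepsilon_0)).\tag{4.6}$$

The two summands have moduli comparable to $qY$ and $Y^2$. Their arguments are within $\pi/24+O(\varepsilon_0)$ of $-\pi/3$ and $-\pi/6$, respectively. Both therefore lie in $\Sigma$ when $\varepsilon_0$ is small. Since $\Sigma$ has opening $\pi/3$, their sum lies in $\Sigma$ and is at least as large in modulus as either summand. This proves the first two conclusions.

Finally, the second entry of (4.5), together with (4.4), gives $w^+-q^2w=O(qY+Y^2)=O(|p^+|)$. □

The two terms in (4.6) realize the two alternatives in (3.2). The sequences that majorize the error for every system can therefore be used to bound it from below for this one.

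**Theorem 4.1** *There is a constant $C=C(\alpha,\theta)$ with the following property. For every $K\ge1$ and $u\ge1$, there is an $x_0\in\mathbb C^2$ with*

$$\|x_0\|\le C\Lambda(K,\theta^u)$$

*from which the modified Newton-DSS method for $F_K$, with $l_k=m_k=u$, reaches in finitely many steps a point where a coefficient matrix in* (2.1) *is singular.*

*Proof* Put $q=\theta^u$. If $Kq\le1$, then $\Lambda=1$, and we take $x_0=(-i(1-\nu^2\zeta^2),0)^T$, at which $D=0$.

Suppose that $Kq>1$, and let $k_*$ be as in Lemma 3.3. For a large constant $B$, start the iteration for $\Phi$ at

$$p_0=\rho e^{-i\pi/4},\qquad w_0=BK\Lambda e^{-i\pi/3},\qquad 0\le\rho\le\bar\rho:=\varepsilon_0\Lambda/u.$$

The corresponding initial point for $F_K$ has norm at most $(B+1)\Lambda$.

Call $\rho$ *admissible* if the iterates $(p_k,w_k)$ exist and satisfy $u|p_k|\le\varepsilon_0$ for $0\le k\le k_*$. The admissible values form a closed set, on which $p_{k_*+1}$ exists and depends continuously on $\rho$. The value $\rho=0$ is admissible, because (4.5) then gives $p_k=0$ for all $k$.

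We first check that, for admissible $\rho>0$, Lemma 4.1 applies at every index $k\le k_*$. Suppose that it applies at all earlier indices. Then $p_k\in\Sigma$ and

$$|w_k-q^{2k}w_0|\le \frac{C_1}{1-\theta^2},\qquad q\,|q^{2k}w_0|=Bg_k\ge B.$$

If $B$ is large enough, depending only on $\alpha$ and $\theta$, these relations imply

$$|\arg w_k+\pi/3|\le\pi/48,\qquad q|w_k|\ge\tfrac12Bg_k\ge 5C_1g_k/\varepsilon_0.\tag{4.7}$$

Hence the lemma applies at index $k$ as well.

Let $[0,\rho_*]$ be the largest admissible interval in $[0,\bar\rho]$ that contains $0$. By continuity, either $\rho_*=\bar\rho$, or the orbit with $\rho=\rho_*$ has $u|p_k|=\varepsilon_0$ for some $k\le k_*$. Since $t_0=\Lambda$ and $t_k\le1$, in both cases this orbit satisfies

$$u|p_k|\ge\varepsilon_0t_k\tag{4.8}$$

for some $k\le k_*$. In particular, $\rho_*>0$.

Whenever (4.8) holds with $k\le k_*$, inequality (4.7) gives $Y_k:=uq|p_k||w_k|\ge5C_1s_k$. Lemma 4.1 then gives

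$$|p_{k+1}|\ge5s_k\max\{q,s_k\}=5t_{k+1}.$$

Thus (4.8) propagates, and we arrive at $|p_{k_*+1}|\ge5t_{k_*+1}=5$. As $p_{k_*+1}\in\Sigma$, its imaginary part is less than $-1$.

Consequently, $D(p_{k_*+1})$ is negative at $\rho=\rho_*$ and positive at $\rho=0$. It vanishes at an intermediate value of $\rho$. □

**Remark 4.1** The algorithm in [12] also asks each inner solve to reduce its linear residual. When $Kq>1$, this holds along the failing orbit if $\varepsilon_0$ is small and $B$ is large. Indeed, $\Phi'M=M^T\Phi'$, so the relative residual for $z\in\{x_k,y_k\}$, $k\le k_*$, is

$$\|P(M^T)^u\Phi(Pz)\|\,/\,\|P\Phi(Pz)\|,$$

where $M$ is the iteration matrix of $\Phi$ at $Px_k$. The equation $D(p_{k_*+1})=0$ implies $|p_{k_*+1}|\le4$, so all $Y_k$ are $O(1)$. By (4.5) and (4.7), the first entry of $Pz$ is $O(1)$, while the modulus of the second is at least a constant times $B$. For large $B$, this gives $\|P\Phi(Pz)\|\ge\frac12K\|\Phi(Pz)\|$. By (4.4), the relative residual is then $\theta^u(1+O(\varepsilon_0))<1$.

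The next result shows that a large value of $\|Z_*\|$ restricts the ball for every linear part, and not only for the one in (4.1).

**Theorem 4.2** *There are constants $C$ and $\chi_0$, depending only on $\alpha$ and $\theta$, with the following property. Let $W_*$ and $T_*$ be real symmetric positive definite matrices, normalized by $\|(W_*+iT_*)^{-1}\|=1$. Suppose that $\|M_*\|\le\theta$ and $\chi:=\|Z_*\|\ge\chi_0$. Then there is a quadratic mapping $F$ with $F'(0)=W_*+iT_*$, satisfying* Assumption 3.1 *with $x_*=0$ and $\gamma=L=1$, and a point with $\|x_0\|\le C\chi^{-1/2}<1$, for which $l_0=1$ gives $\|y_0\|>1$.*

*Proof* Put $Q=(I-\nu^2Z_*^2)^{-1}$. Lemma 3.1 uses only the data at the root, and it gives $\|Q\|,\|Q\|_*=O(1)$, $\|Q^{-1}\|\le2$ and $1/\sqrt2\le\|H^{-1}\|\le\sqrt2$.

Choose real unit vectors $v_1,v_2,v_3$ such that $\|Z_*v_1\|=\chi$, the vector $v_2$ is parallel to $QZ_*v_1$, and $H^{-1}v_3=\|H^{-1}\|v_3\$. Following Bang's sign argument [15], choose signs maximizing the length of $s=\pm v_1\pm v_2\pm v_3$. Reversing one sign cannot increase this length, so $|s^Tv_j|\ge1$. The unit vector $v=s/\|s\|$ therefore satisfies $|v^Tv_j|\ge1/3$ for each $j$. Define

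$$F(x)=(W_*+iT_*)x+\tfrac12(1-i)\eta\,(v^Tx)^2v,\qquad \eta=(1-\zeta)/4.$$

The Lipschitz condition holds with $L_w=L_t=1/2$. Since $\varphi$ decreases on $[0,1]$ and $\|M_*\|\le\theta$, the spectrum of $Z_*$ lies in $[-\zeta,\zeta]$. Thus

$$W_*,T_*\succeq\tfrac12(1-\zeta)H\succeq\sqrt2\eta I.$$

Their perturbations have norm at most $\sqrt2\eta\|x\|$, so positive definiteness holds on the open unit ball.

Take $x_0=rv_1$ with $r>0$ small. Then $Z=Z(x_0)=Z_*+E$, where $E=2\eta r(v^Tv_1)H^{-1}vv^T$. By Lemma 3.1, $\|E\|_*$ and $\|Z_*E\|$ are $O(r)$. Moreover,

$$\begin{aligned}M(x_0)-M_*&=-(1-\nu^4)Q(Z^2-Z_*^2)(I-\nu^2Z^2)^{-1}\\ &=-(1-\nu^4)Q(Z_*E+EZ_*)Q+E',\end{aligned}$$

with $\|E'\|_*=O(r^2)$. For $\chi\ge1$ we have $\|x_0\|_*=\chi r$, so (2.3) and Lemma 3.2 give

$$y_0=-2\eta(1-\nu^4)r^2(v^Tv_1)(v^TQZ_*v_1)\,QH^{-1}v+O(r+\chi r^3).$$

Here $|v^Tv_1|\ge1/3$, $|v^TQZ_*v_1|\ge\chi/6$ and $\|QH^{-1}v\|\ge1/(6\sqrt2)$. Hence $\|y_0\|\ge c\chi r^2-O(r+\chi r^3)$ for a constant $c>0$. Taking $r=(2/(c\chi))^{1/2}$ and $\chi_0$ sufficiently large completes the proof. □

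## 5 The worst-case convergence radius

Keep $\alpha$ and $\theta$ fixed. Let $R(\kappa,u)$ be the supremum of the numbers $r\in(0,1]$ with the following property: in every dimension, for every $F$ satisfying Assumption 3.1 with $\beta\gamma\le\kappa$, and for all $l_k,m_k\ge u$, the iteration (2.2) is well defined and converges to $x_*$ whenever $\gamma L\|x_0-x_*\|<r$.

**Theorem 5.1** *There are positive constants $c$, $C$ and $\kappa_0$, depending only on $\alpha$ and $\theta$, such that for all $\kappa\ge\kappa_0$ and $u\ge1$,*

$$\frac cu\,\Lambda(\sqrt\kappa,\theta^u)\le R(\kappa,u)\le C\,\Lambda(\sqrt\kappa,\theta^u).$$

*Proof* Put $\kappa_0=2/(1-\zeta^2)$. Apply Theorem 3.1 with $K=\sqrt\kappa$ and

$$\vartheta=\theta\Big(1+\frac{1-\theta}{2u}\Big).$$

Then $\vartheta^u<2\theta^u$, so $q=\theta^u$. Also $\vartheta-\theta=\theta(1-\theta)/(2u)$ and $1-\vartheta\ge(1-\theta)/2$. This proves the left inequality.

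For the right inequality, take $K=\sqrt{\kappa/\kappa_0}$. By (4.3), the mapping $F_K$ has $\beta\gamma=\kappa$, and its value of $\gamma L$ depends only on $\alpha$ and $\theta$. Theorem 4.1 gives $R(\kappa,u)=O(\Lambda(K,\theta^u))$. By (3.1), $K\Lambda(K,q)$ is nondecreasing in $K$, so $\Lambda(K,\theta^u)\le\sqrt{\kappa_0}\,\Lambda(\sqrt\kappa,\theta^u)$. □

**Corollary 5.1** *For fixed $\alpha$, $\theta$ and $u$, as $\kappa\to\infty$,*

$$R(\kappa,u)=\Theta\Big(\kappa^{-1/2}\exp\sqrt{2u\ln(1/\theta)\ln\kappa}\Big).$$

*Proof* Put $\lambda=u\ln(1/\theta)$ and $m=2j+1$. For $K=\sqrt\kappa$ and $q=\theta^u$, the logarithm of the term with index $j$ in (3.1) is

$$-\frac12\ln\kappa+\frac{\ln\kappa}{m}+\frac{\lambda m}{2}-\lambda-\frac{5\lambda}{2m}.$$

The sum of the second and third terms is at least $\sqrt{2\lambda\ln\kappa}$. For large $\kappa$, this value is attained up to $O(\lambda)$ by an odd integer nearest to $\sqrt{2\ln\kappa/\lambda}$. The last two terms are $O(\lambda)$. The first two entries of (3.1) exceed the resulting minimum when $\kappa$ is large, and Theorem 5.1 applies. □

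**Corollary 5.2** *Fix $\alpha$ and $\theta$, and let $u=u(\kappa)$ satisfy $u\ln(1/\theta)/\ln\kappa\to\sigma\in(0,\infty)$ as $\kappa\to\infty$. Then*

$$R(\kappa,u)=\kappa^{-\psi(\sigma)+o(1)},$$

*where $\psi$ vanishes on $[1/2,\infty)$ and is piecewise linear on $(0,1/2]$, with vertices*

$$\Big(\frac12,0\Big)\qquad\text{and}\qquad\Big(\frac1{2(j^2+1)},\ \frac{(j-1)^2+1}{2(j^2+1)}\Big),\quad j=2,3,\dots$$

*If $\sigma>1/2$, then $R(\kappa,u)$ stays bounded away from zero. If $\sigma<1/2$, it tends to zero.*

*Proof* By (3.1), $\Lambda(\sqrt\kappa,\kappa^{-\sigma})=\kappa^{-\psi(\sigma)}$, where

$$\psi(\sigma)=\max\Big\{0,\ \frac{1-2\sigma}4,\ \max_{j\ge2}\frac{2j-1-2(2j^2-3)\sigma}{2(2j+1)}\Big\}.$$

The line $(1-2\sigma)/4$ joins $(1/2,0)$ to the vertex with $j=2$. Substitution shows that the line with index $j$ joins the vertices with indices $j$ and $j+1$. The absolute slopes $1/2,1,15/7,\dots$ increase, so the resulting polygon is convex and equals the maximum. The formula for $R$ follows from Theorem 5.1, the continuity of $\psi$, and $u=O(\ln\kappa)$. It gives $R\to0$ for $\sigma<1/2$.

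If $\sigma>1/2$, fix $\vartheta\in(\theta,1)$ with $\sigma\ln\vartheta/\ln\theta>1/2$. In Theorem 3.1 we then have $q\le\vartheta^u\le\kappa^{-1/2}$ for large $\kappa$. Lemma 3.3 gives $\Lambda(\sqrt\kappa,q)=1$, so the radius is bounded below independently of $\kappa$. □

Table 1 lists the first vertices.

**Table 1** The exponent in $R=\kappa^{-\psi(\sigma)+o(1)}$ for $u\sim\sigma\ln\kappa/\ln(1/\theta)$

| $\sigma$ | $\ge1/2$ | $1/10$ | $1/20$ | $1/34$ | $1/52$ | $\to0$ |
|---|---|---|---|---|---|---|
| $\psi(\sigma)$ | $0$ | $1/5$ | $1/4$ | $5/17$ | $17/52$ | $\to1/2$ |

The theorem of [12] concerns only the range $2\kappa\theta^u<1$. For $\kappa\ge1$, Theorem 3.1 with $\vartheta=\sqrt\theta$ gives a radius $c(\alpha,\theta)/(\gamma L)$ throughout that range. This exceeds the bound (1.3) by a factor of order at least $\kappa^2$.

## 6 Conclusion

Under the bounded, Lipschitz and contraction conditions of [12], with $\alpha$ and $\theta$ fixed, we have found the exact order in $\kappa$ of the worst-case convergence radius of the modified Newton-DSS method for each fixed number of inner steps. When that number grows like $\ln\kappa$, we have found the exact exponent. Asymptotically, the inner count needed for a radius independent of $\kappa$ can be halved, and no further reduction is possible. For an individual Jacobian, Theorems 3.1 and 4.2 show that the relevant quantity is $\|(W_*+T_*)^{-1}(W_*-T_*)\|$, which the norm of the DSS iteration matrix does not control.

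We have not optimized the dependence of the constants on $\alpha$ and $\theta$. The factor $u$ between the two bounds of Theorem 5.1 also remains to be resolved when $u$ is unbounded.
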